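# Explainability by Paths over Sparse Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive social learning, the influence of one agent on another is a sum over all walks between them. The walk with the largest product of weights has been proposed as an explanation of how this influence travels. This work asks how much of the influence that path, or any path, carries. We credit each walk to the route left after its loops are erased, and we study two typical agents of a large random regular network. For every step-size, a bounded number of routes carry almost all of the influence. When the self-weights are diffuse, the ranked shares of the routes converge to a Poisson–Dirichlet law. The maximum-product path is then not among the dominant routes: its share is polynomially small in the network size, even after its loops are credited to it. The dominant routes can nevertheless be listed exactly in polynomial time. We also show that, with diffuse self-weights, the best route is lost under any fixed change of the step-size, and that truncating the influence at the network diameter discards almost all of it.

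## I. Introduction

Social learning describes how a group of agents selects a hypothesis by alternating between private observations and exchanges of beliefs [1], [2]. In its adaptive form [3], a step-size $\delta$ discounts older evidence. An observation made by one agent then reaches another along every walk of the graph, and it is attenuated at each step.

Shumovskaia, Ntemos, Vlaski and Sayed [4] used this structure to explain the beliefs of a network. They learn the combination matrix from public beliefs, and they define the influence of agent $\ell$ on agent $k$ as a sum over walks. The largest term of the sum, found by Dijkstra's algorithm, is reported as the most influential path. Later works identify influential agents [5] and causal effects [6]. Maximum-product paths also serve as a surrogate for influence in viral marketing [7].

To our knowledge, it has not been asked *how much of the influence the reported path carries*. A small share could mean that influence is too dispersed for any path to explain it, or that the wrong path was reported. We show that, over sparse random regular networks with diffuse self-weights, the second alternative holds. Influence concentrates on a few routes, we determine the limit law of their shares, and the maximum-product rule misses all of them.

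Decomposing a sum over walks into loop-erased paths is classical [8], and the same decomposition is used for covariances in graphical models [9]. The closest asymptotic result is due to Bhamidi, van der Hofstad and Hooghiemstra [10]. For sparse random graphs with independent, continuous, additive edge costs, they show that the recentered costs of the best paths form a randomly shifted Poisson process in the limit. They allow more general degrees than we do. Their theorem does not apply to influence, because the weight of a route includes all excursions from it, so it is not a product of independent edge factors. This dependence is also what makes the maximum-product rule fail.

Concentration on a few paths is known for polymers on trees with independent weights [11], where Poisson–Dirichlet limits have been proved [12]. For resolvents of disordered operators, Biroli and Tarzia [13] use the polymer analogy and numerical methods to describe dominant paths and their jumps under parameter changes. Our exponent is defined through an analogue of the fractional-moment free energy of Aizenman and Warzel [14]. We know of no earlier limit law for the path decomposition of a resolvent on a random graph.

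Section II describes the model. Section III defines the share of a route and derives an algorithm that lists the dominant routes. Section IV states the main results, and Section V gives examples. The longer proofs are in the appendices.

## II. Social Learning Model

Consider $N$ agents, a finite set of hypotheses $\Theta$, and a left-stochastic combination matrix $A=[a_{\ell k}]$. Fix $\delta\in(0,1)$ and write $\rho=1-\delta$. At time $i$, agent $k$ observes $\zeta_{k,i}$ and performs the updates [3]

$$\psi_{k,i}(\theta)\propto L_k^{\delta}(\zeta_{k,i}|\theta)\,\mu_{k,i-1}^{\rho}(\theta),\qquad \mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}^{a_{\ell k}}(\theta).$$

The log-belief ratios $\Lambda_i$ and log-likelihood ratios $\mathcal L_i$ then satisfy

$$\Lambda_i=B\Lambda_{i-1}+\delta\mathcal L_i,\qquad B\triangleq\rho A^{\mathsf T}.$$

We view $B$ as the transition matrix of a random walk that is killed with probability $\delta$ at each step. The walk moves against the flow of information.

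Section III applies to every $A$. The asymptotic results use the following model.

**Assumption 1 (Sparse random network).** The graph $\mathcal G$ is uniform among the simple $D$-regular graphs on the $N$ agents, where $D\ge3$ is fixed and $DN$ is even. Each agent assigns its links to *ports* $1,\dots,D$ in uniformly random order. We write $\nu=D-1$. ∎

**Assumption 2 (Combination weights).** The agents carry i.i.d. *marks* $\omega=(\alpha,q)$, independent of $\mathcal G$, whose law does not depend on $N$. The vector $q$ is an exchangeable probability vector of length $D$. An agent gives weight $1-\alpha$ to itself and weight $\alpha q_j$ to the neighbor at port $j$. For some $a_0>0$, we have $a_0\le\alpha\le1-a_0$ and $q_j\ge a_0$. ∎

Links are thus bidirectional, while weights need not be symmetric. The uniform averaging rule is allowed. Some results need one more condition.

**Assumption 3 (Diffuse self-weights).** The law of $(\alpha,q)$ dominates a positive multiple of $\mathrm{Unif}(J)\otimes Q$, for some nondegenerate interval $J$ and some probability law $Q$. ∎

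This holds, for instance, when each agent normalizes $D+1$ independent variables that are uniform on $[1,2]$.

We fix two agents $k\ne\ell$, which by symmetry form a typical pair. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. We write $\xi_N\asymp_{\mathbb P}c_N$ when $\xi_N/c_N$ and its reciprocal are both bounded in probability. The graph is whp connected, with diameter $(1+o(1))\log_\nu N$ [15].

## III. Influence along Routes

### A. Problem Statement

The influence measure of [4] adds up the sensitivities of agent $k$ to the recent observations of agent $\ell$:

$$\eta_d(\ell,k)=(|\Theta|-1)\,\delta\sum_{r=0}^dB^r(k,\ell).$$

Let $w(p)$ be the product of the entries of $B$ along a walk $p$, and let $G=(I-B)^{-1}$. Up to the factor $(|\Theta|-1)\delta$, the full influence $\eta_\infty(\ell,k)$ equals

$$G(k,\ell)=\sum_{p:\,k\to\ell}w(p).$$

With no limit on the depth, the path reported in [4] is a maximizer $p^\star$ of $w$.

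A *route* is a walk from $k$ to $\ell$ that repeats no agent. The path $p^\star$ is a route, since deleting a loop increases $w$. A walk that follows a route with pauses and detours should count toward that route. We therefore let $W(\gamma)$ be the total weight of the walks whose chronological loop-erasure is $\gamma$, and we define the *share*

$$\pi(\gamma)\triangleq W(\gamma)/G(k,\ell).$$

The shares sum to one. We wish to determine their ranked values $\pi_1\ge\pi_2\ge\cdots$, as well as $\pi(p^\star)$.

### B. Route Weights and Loops

A *loop* is a rooted closed walk $p$ of length $|p|\ge1$, and its *mass* is $w(p)/|p|$. Let $\mathfrak m(S)$ be the total mass of the loops that meet a set $S$. Let $G_S$ be the analogue of $G$ after the rows and columns of $B$ in $S$ are deleted. For $\gamma=(v_0,\dots,v_n)$ and $S_j=\{v_0,\dots,v_{j-1}\}$, it is known [8, Ch. 9] that

$$W(\gamma)=w(\gamma)\prod_{j=0}^nG_{S_j}(v_j,v_j)=w(\gamma)\,e^{\mathfrak m(\gamma)}.\tag{1}$$

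By cyclic rotation, the loops of length $r$ that visit $v$ have mass at most $B^r(v,v)\le\rho^r$. We will use the two bounds

$$\mathfrak m(\{v\})=\log G(v,v)\le\log\frac1\delta,\qquad \text{mass of loops through $v$ of length}\ge R\ \ \le\ \frac{\rho^R}{\delta}.\tag{2}$$

Relations (1) and (2) also hold on subgraphs and, by exhaustion, on infinite trees.

### C. Algorithm Development

The weight (1) is not a product over edges, so it does not define a shortest-path problem. We use instead the step-by-step description of the loop-erased walk [8]. For an initial part $\gamma=(v_0,\dots,v_j)$ of a route, define

$$\pi^+(\gamma)\triangleq\frac{w(\gamma)\,G_{S_j}(v_j,\ell)}{G(k,\ell)}\prod_{t<j}G_{S_t}(v_t,v_t).$$

**Algorithm 1 (Dominant Route Search).** Given $\varepsilon>0$, start from a list containing only $(k)$. Repeat the following steps until the list is empty.

1. Remove a path from the list and form its self-avoiding extensions by one edge.
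2. Discard the extensions with $\pi^+<\varepsilon$.
3. Output the remaining extensions that end at $\ell$, and add the others to the list.

**Proposition 1 (Exact listing).** On any strongly connected network, Algorithm 1 outputs exactly the routes with share at least $\varepsilon$, using $O(N^4/\varepsilon)$ arithmetic operations.

*Proof.* The continuations of $\gamma$ are the self-avoiding paths from $v_j$ to $\ell$ outside $S_j$. Summing (1) over them shows that $\pi^+(\gamma)$ is the total share of the routes that begin with $\gamma$. Hence no initial part of a desired route is discarded, and at most $1/\varepsilon$ paths of each length survive. One matrix inversion scores all extensions of a surviving path. ∎

## IV. Route Influence and Explainability

### A. The Critical Exponent

Let $T_n$ be the following tree with i.i.d. marks. Its *spine* is a path $v_1,\dots,v_n$. One port of $v_1$ is an open entrance, and one port of $v_n$ is an open exit. Each of the other $D-2$ ports of a spine vertex leads to an infinite $\nu$-ary tree.

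The *transmission* $X_n$ is the probability, given the marks, that the killed walk from $v_1$ leaves $T_n$ through the exit. We set $X_0=1$ and

$$M_n(z)\triangleq\nu^n\,\mathbb EX_n^z,\qquad U(u)\triangleq\sum_{n\ge0}\nu^n\,\mathbb P(X_n\ge u).$$

Let $s_0$ solve $\nu\,\mathbb E(\rho\alpha q_1)^{s_0}=1$.

**Lemma 1 (Critical exponent).** Under Assumption 2, the limit $\varphi(z)=\lim_n n^{-1}\log M_n(z)$ exists for $z\ge0$ and has a unique zero $s$. This zero decreases strictly with $\delta$, and

$$0<s_0<s\le\frac{\log\nu}{\log(\nu/\rho)}<1.\tag{3}$$

Moreover, $\delta^s\le M_n(s)\le1$ for all $n$, and there are constants $c,C>0$ such that

$$U(u)\le Cu^{-s}\quad(u>0),\qquad U(u)\ge cu^{-s}\quad(0<u\le1).\tag{4}$$

*Proof.* See Appendix A. ∎

### B. Concentration of Influence

We will see that about $u^{-s}$ routes have weight above $uN^{-1/s}$. Since $s<1$, the light routes contribute little in total.

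**Theorem 1 (A few routes carry the influence).** Under Assumptions 1–2,

$$G(k,\ell)\asymp_{\mathbb P}N^{-1/s},\qquad\max_\gamma W(\gamma)\asymp_{\mathbb P}N^{-1/s}.$$

For every $\varepsilon>0$ there is an integer $j$, independent of $N$, such that for all large $N$,

$$\mathbb P(\pi_1+\dots+\pi_j\ge1-\varepsilon)\ge1-\varepsilon.$$

*Proof.* See Appendix D. ∎

Thus Algorithm 1, with a small threshold that does not depend on $N$, accounts for almost all of the influence. Bounded degree alone would not give this conclusion: a chain of $n$ symmetric diamonds has $2^n$ routes with equal shares.

**Theorem 2 (Law of the shares).** Under Assumptions 1–3,

$$(\pi_1,\pi_2,\dots)\ \longrightarrow\ \frac{(\Gamma_1^{-1/s},\Gamma_2^{-1/s},\dots)}{\sum_j\Gamma_j^{-1/s}}$$

in distribution in $\ell^1$, where $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate Poisson process.

*Proof.* See Appendix E. ∎

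The limit is the Poisson–Dirichlet law $\mathrm{PD}(s,0)$ [16]. The degree, the step-size and the weight distribution enter it only through $s$. Under this law, the expected sum of the squared shares is $1-s$. Consequently,

$$\lim_{N\to\infty}\mathbb E\pi_1\ \ge\ \lim_{N\to\infty}\mathbb E\sum_j\pi_j^2=1-s\ \ge\ \frac{\delta}{\delta+\log\nu}.$$

### C. The Maximum-Product Path

A route with a non-vanishing share therefore exists. The next result shows that $p^\star$ is not such a route.

**Theorem 3 (Failure of the maximum-product rule).** Under Assumptions 1–2,

$$w(p^\star)/G(k,\ell)\asymp_{\mathbb P}N^{-(1/s_0-1/s)}.\tag{5}$$

If Assumption 3 also holds, then:

(a) There is $c>0$ such that $\pi(p^\star)\le N^{-c}$ whp.

(b) Let $\hat\gamma$ be a route with the largest share when the same network uses a fixed step-size $\hat\delta\ne\delta$. There is $c>0$ such that its share at step-size $\delta$ satisfies $\pi(\hat\gamma)\le N^{-c}$ whp.

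*Proof.* See Appendix F. ∎

### D. Choice of Depth

The guideline in [4] is to take $d$ at least as large as the distance between the two agents, or the average distance in the network. For a typical pair, even the diameter is too small.

**Theorem 4 (Required depth).** Under Assumptions 1–2, $-1/s$ is a convex function of $\log\rho$. Its one-sided derivatives $d_-\le d_+$ coincide for all but countably many $\delta$, and

$$d_-\ge\frac1{(1-\rho a_0)\log\nu}>\frac1{\log\nu}.$$

For every $\varepsilon>0$, the ratio $\eta_d(\ell,k)/\eta_\infty(\ell,k)$ tends in probability to $0$ if $d\le(d_--\varepsilon)\log N$, and to $1$ if $d\ge(d_++\varepsilon)\log N$.

*Proof.* See Appendix G. ∎

*Remark 1.* Theorem 4 concerns relative accuracy for distant agents. The absolute truncation error, summed over $\ell$, is $(|\Theta|-1)\rho^{d+1}$. A depth independent of $N$ therefore still detects the agents whose influence on $k$ is of order one.

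## V. Examples

### A. A Network of Four Agents

Let $\delta=0.1$. Agent $k$ gives weights $0.2$ and $0.7$ to agents $v$ and $v'$. These agents give weights $0.9$ and $0.2$, respectively, to $\ell$. Agent $\ell$ listens to $k$, and all remaining weight is on self-loops.

The maximum-product path goes through $v$, since $0.18>0.14$. By (1), however, the two route weights are proportional to $0.18/0.91$ and $0.14/0.28$. The route through $v'$ carries about $72\%$ of the influence. Agent $v'$ takes in evidence slowly but retains it, and the product rule sees only the first effect.

### B. Uniform Averaging

Let all weights equal $1/(D+1)$, and put $\beta=\rho/(D+1)$. On the infinite regular tree, the probability $x$ of hitting a given neighbor is the smaller root of $x=\beta(1+x+\nu x^2)$. By (1) and (2), $\delta x^n\le X_n\le x^n$. Hence

$$s=\frac{\log\nu}{\log(1/x)},\qquad s_0=\frac{\log\nu}{\log(1/\beta)},\qquad d_\pm=\frac1{\log\nu\,\sqrt{(1-\beta)^2-4\nu\beta^2}}.$$

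Take $\delta=0.1$ and $D=6$, which match the step-size and approximate mean degree of the experiments in [4]. Then $s\approx0.904$ and $s_0\approx0.785$. The ratio (5) decays with exponent about $0.168$, and the required depth is about $1.53$ times the diameter. Assumption 3 fails here, so Theorem 2 and parts (a) and (b) of Theorem 3 are not asserted for this rule.

## VI. Conclusions

Over a sparse random regular network, the influence between two typical agents is explained by a bounded number of routes. With diffuse self-weights, their shares follow a one-parameter law, and they cannot be found by multiplying edge weights. The loops must be taken into account, which Algorithm 1 does exactly.

The results are asymptotic and assume a fixed common degree. Extending them to Erdős–Rényi graphs and to networks with communities is left for future work.

## Appendix A: Proof of Lemma 1

Throughout the appendices, $c$ and $C$ are positive constants that do not depend on $N$, and $\asymp$ denotes equality up to such constants. Put $b=\rho a_0^2$.

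Let $Y_n$ be the product of the $n$ forward step weights along the spine, including the exit. By (1), $X_n=Y_ne^{\mathfrak m(\text{spine})}$. Cutting $T_{n+m}$ after $v_n$ gives two independent trees, and it removes only loops that visit $v_n$. Therefore, by (2),

$$X_nX'_m\le X_{n+m}\le\delta^{-1}X_nX'_m,\tag{6}$$

where $X'_m$ is the transmission of the second tree. Also $b^n\le X_n\le\rho^n$ and $bX_n\le X_{n+1}\le X_n$.

By (6), $M_n(z)$ is supermultiplicative and $\delta^{-z}M_n(z)$ is submultiplicative. Fekete's lemma gives the limit $\varphi$, with

$$\delta^ze^{n\varphi(z)}\le M_n(z)\le e^{n\varphi(z)}.$$

The function $\varphi$ is convex, its slopes lie in $[\log b,\log\rho]$, and $\varphi(0)=\log\nu$. It thus has a unique zero $s>0$.

Consider a rooted $\nu$-ary tree with an open entrance at the root. Each of its $\nu^n$ vertices at depth $n$ is hit from the root with a probability distributed as $X_n$. Such hits occur only at times $t\ge n$, so $M_n(1)\le\sum_{t\ge n}\rho^t=\rho^n/\delta$. Hence $\varphi(1)\le\log\rho$, and convexity gives the upper bound in (3).

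The loops that stay at one vertex give $X_n\ge(1-\rho a_0)^{-n}Y_n$, so $s>s_0$. Replacing $\rho$ by $\hat\rho<\rho$ multiplies $X_n$ by at most $(\hat\rho/\rho)^n$, so $s$ decreases strictly with $\delta$.

For $u>1$ we have $U(u)=0$. For $u\le1$, let $\tau=\min\{n:X_n<u\}$. This is a bounded stopping time, and $bu\le X_\tau<u$. For large $L$, (6) gives

$$1\asymp M_L(s)\asymp\sum_n\nu^n\,\mathbb E[X_n^s;\tau=n]\,M_{L-n}(s)\asymp u^s\,\mathbb E\nu^\tau.$$

Since $U(u)=\mathbb E\sum_{n<\tau}\nu^n\asymp\mathbb E\nu^\tau$, we obtain (4). ∎

## Appendix B: Dependence on Separated Marks

Given an integer $R\geq 4$, call a loop *short* if its length is less than $R$. Let $\widetilde W$ be the last expression in (1) with only short loops kept. For a path with $n$ edges, (2) gives

$$1\le W/\widetilde W\le\exp\big((n+1)\rho^R/\delta\big).\tag{7}$$

Let $L=(m+1)R$, and suppose that a path in a marked tree runs through the spine of a copy of $T_L$. *Select* the vertices $v_R,v_{2R},\dots,v_{mR}$, and denote their marks by $\omega_1,\dots,\omega_m$. By exchangeability, we may assume that the path leaves each of them through port 1. No short loop visits two selected vertices.

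For the $t$-th selected vertex $v$, confine the walk to the ball of radius $\lfloor R/2\rfloor$ around $v$. Let $r_t\in[0,1]^D$ list the probabilities of hitting $v$ from its neighbors. This vector depends only on unselected marks of $T_L$. The forward step weight at $v$, multiplied by the Green function of the ball at $(v,v)$, equals $\sigma(\omega_t,r_t)$, where

$$\sigma(\omega,r)\triangleq\frac{\rho\alpha q_1}{\delta+\rho\alpha(1-q\cdot r)}.$$

The ball contains every short loop through $v$. It follows from (2) that

$$\widetilde W=V\,\Pi\,e^{-\epsilon},\qquad\Pi=\prod_{t=1}^m\sigma(\omega_t,r_t),\qquad0\le\epsilon\le m\rho^R/\delta,\tag{8}$$

where $V$ does not depend on the selected marks.

A *competing weight* $\hat W$ is either $w$, or $W$ computed at a step-size $\hat\delta\ne\delta$. Hats denote the associated quantities. In the first case all loop masses are set to zero, so that $\hat X_n=Y_n$, $\hat s=s_0$ and $\hat\sigma=\rho\alpha q_1$. In both cases $\hat s\ne s$, by Lemma 1.

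**Lemma 2 (Smoothing and separation).** Let Assumptions 2–3 hold.

(a) Draw $\omega_1,\dots,\omega_m$ independently, with the law of $\omega_t$ reweighted in proportion to $\sigma(\cdot,r_t)^s$. For fixed $h$, the total variation distance between $\log\Pi$ and $\log\Pi+h$ is at most some $\epsilon_m\to0$, uniformly in $r_1,\dots,r_m$.

(b) For any competing weight, $H_n\triangleq\nu^n\,\mathbb E[X_n^{s/2}\hat X_n^{\hat s/2}]\le Ce^{-cn}$.

*Proof.* (a) We use a splitting argument familiar from couplings of random walks [17]. We have $b\le\sigma\le1/\delta$ and $\delta\le\partial_\alpha\log\sigma\le1/a_0$. By Assumption 3, the reweighted law of $\log\sigma(\omega_t,r_t)$ dominates $c$ times the convolution of $\mathrm{Unif}[0,\delta|J|]$ with some probability law. The constant $c$ does not depend on $r_t$.

Thus each summand of $\log\Pi$ contains an independent uniform term with probability $c$. Condition on which summands do, and let $j$ be their number. The sum of $j$ uniforms has a unimodal density whose maximum tends to zero as $j\to\infty$. Its distance to a fixed translate therefore tends to zero. Since $j$ is $\mathrm{Binomial}(m,c)$, the claim follows.

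(b) We first show that some $\vartheta<1$ satisfies

$$\mathbb E\big[\sigma^{s/2}\hat\sigma^{\hat s/2}\big]\le\vartheta\big(\mathbb E\sigma^s\ \mathbb E\hat\sigma^{\hat s}\big)^{1/2}\quad\text{for all }r,\hat r\in[0,1]^D.\tag{9}$$

By continuity and compactness, it suffices to exclude equality in the Cauchy–Schwarz inequality. By Assumption 3, equality would make $\sigma^s/\hat\sigma^{\hat s}$ constant in $\alpha\in J$ for some $q$. This function is analytic for $\alpha>0$, and it is asymptotic to a positive multiple of $\alpha^{s-\hat s}$ as $\alpha\to0$. It is therefore not constant, which proves (9).

Fix $m$ and let $R\to\infty$. By (7) and (8), $X_L=(1+o(1))V\Pi$ uniformly, and likewise for $\hat X_L$. Apply (9) to each selected mark, and then apply Cauchy–Schwarz to the other marks. For large $R$, this gives

$$H_L\le2\vartheta^m\big(M_L(s)\hat M_L(\hat s)\big)^{1/2}\le2\vartheta^m.$$

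By (6), $C_0H_n$ is submultiplicative for some constant $C_0$. Choosing $m$ with $2C_0\vartheta^m<1$ gives exponential decay. ∎

## Appendix C: Counting Routes

From now on $R=\lfloor\sqrt{\log N}\rfloor$. Then $\nu^{CR}=N^{o(1)}$, and $\rho^{cR}$ decays faster than every power of $\log N$.

Choose $n_*=O(\log N)$ with $\rho^{n_*}\le N^{-1-1/s}$. Routes with more than $n_*$ edges have total weight at most $\rho^{n_*}/\delta=o(N^{-1/s})$, and we discard them. For the remaining routes, (7) gives $\widetilde W=(1+o(1))W$ uniformly.

*Subgraph probabilities.* Let $F$ be a simple graph on the agents, with specified ports and $e(F)\le N^{1/3}$ edges. Uniformly in $F$,

$$\mathbb P(F\subset\mathcal G)=(1+o(1))(DN)^{-e(F)}.\tag{10}$$

Indeed, a uniform pairing of all ports contains $F$ with probability $\prod_{t\le e(F)}(DN-2t+1)^{-1}$. By McKay's enumeration of graphs with given degrees and forbidden edges [18], the pairing is simple with probability $e^{-(D^2-1)/4}+o(1)$, with or without conditioning on $F$.

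Suppose we reveal $N^{o(1)}$ edges, one port at a time. A step is a *collision* if it leads to a vertex already seen. By (10), at least $j$ collisions occur with probability at most $N^{-j+o(1)}$, for each fixed $j$.

*Tame tuples.* Consider an ordered $m$-tuple of distinct routes with union $H$, where $m$ is fixed. Put $\kappa=e(H)-v(H)+2$, where $v(H)$ counts vertices. Explore breadth-first from $H$ to depth $4R$, and let $\chi$ be the number of collisions. Call the tuple *tame* if $\kappa+\chi\le K$.

A tuple is specified by its sequences of exit ports starting from $k$, for which there are $N^{O(1)}$ choices. For each choice, reveal the walks and then their neighborhood. A tuple that is not tame produces at least $K$ collisions in this process. We can therefore fix $K\ge m$ so that the expected number of tuples that are not tame is $o(1)$.

The *junctions* of $H$ are $k$, $\ell$ and the vertices of degree at least three. They cut $H$ into *segments* $e$, with $n_e\ge0$ interior vertices. The *shape* of a tuple records the multigraph of junctions and segments, together with the segments used by each route. Tame tuples have boundedly many shapes, and each shape has $(\log N)^{O(1)}$ choices of lengths.

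An interior vertex has at most $N$ labels and $D\nu$ choices of ports. Hence, by (10), the expected number of tuples with a given shape and given lengths is at most

$$CN^{-\kappa}\prod_e\nu^{n_e}.\tag{11}$$

Requiring $\chi\ge1$ multiplies this bound by $N^{-1+o(1)}$.

**Lemma 3 (Decoupling).** Condition on $\mathcal G$, take a tame tuple, and orient each segment. There are independent variables $X^{(e)}$, distributed as $X_{n_e}$, with the following property. If a route $\gamma$ of the tuple traverses a set $E$ of segments in the chosen direction and has $j$ further edges, then

$$W(\gamma)\le C\rho^{\,j}\prod_{e\in E}X^{(e)}.$$

*Proof.* In (1), remove the loops that are not short. Also remove those that visit a junction or an endpoint of a collision edge. By (2), the removed mass is bounded.

Every remaining loop lies in the tree formed by the interior vertices of one segment and their descendants in the exploration. These trees are disjoint. Complete each of them to a copy of $T_{n_e}$ with fresh marks, which can only add loops, and let $X^{(e)}$ be its transmission. A segment in $E$ then contributes at most $X^{(e)}$. Any other segment contributes at most $\rho^{n_e+1}$, in either direction. ∎

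Take $m=1$ and write $u_\gamma=N^{1/s}W(\gamma)$. Lemma 3, (11) and (4) give, for every $u>0$,

$$\mathbb E\,\#\{\gamma\text{ tame}:u_\gamma\ge u\}\le Cu^{-s},\qquad\mathbb E\sum_{\gamma\text{ tame}}u_\gamma\mathbf 1\{u_\gamma<u\}\le Cu^{1-s}.\tag{12}$$

The second bound follows by integrating the first, since $s<1$.

Call a tuple *separated* if the following three conditions hold:

- The exploration has no collision.
- Every route has more than $10R$ edges.
- Any two routes meet only in a common initial part and a common final part, each with fewer than $R$ edges.

**Lemma 4 (Heavy routes separate).** Fix $m$ and $u>0$. The expected number of $m$-tuples that are not separated, and whose routes all satisfy $u_\gamma\ge u$, is $o(1)$.

*Proof.* It suffices to consider tame tuples. Assign each segment to the first route that uses it, and orient it along that route. Let $m'$ be the number of routes that receive a segment. Let $j$ be the total number of edges that these $m'$ routes reuse from earlier routes.

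The first route alone has $\kappa=1$. Each excursion of a later route away from the preceding union increases $\kappa$ by one. Thus $\kappa\ge m'$, and equality implies that no route makes two excursions.

Apply Markov's inequality to the product of $W(\gamma)^s$ over the $m'$ routes. By Lemma 3 and $M_n(s)\le1$, the weight conditions have probability at most $CN^{m'}\rho^{sj}\prod_e\nu^{-n_e}$, given $\mathcal G$. By (11), each shape and choice of lengths contributes at most

$$CN^{m'-\kappa}\rho^{sj}.$$

After summing over shapes and lengths, the tuples with $\kappa>m'$, with $j\ge R$, or with $\chi\ge1$ contribute $o(1)$. If the first route has at most $10R$ edges, omit it from the product in Markov's inequality. The bound becomes $CN^{-1}\nu^{10R}$, so these tuples also contribute $o(1)$.

At the cost of a factor $m!$, we may exclude these four cases under every ordering of the tuple. Now place any two routes first. The second route is not contained in the first, so it makes exactly one excursion and reuses fewer than $R$ edges. The tuple is therefore separated. ∎

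## Appendix D: Proof of Theorem 1

*Step 1: Conditioning on two neighborhoods.* Explore to depth $3R$ from $k$ and from $\ell$. Let $\mathcal F$ record the two explored balls and their marks. They are whp disjoint trees, and we work on this event.

Index the unused boundary ports of the two balls by $i$ and $j$, respectively. Let $x_i$ be the total weight of the walks from $k$ that stay in its ball and then leave through $i$. Let $y_j$ be the total weight of the walks inside the second ball from the vertex of $j$ to $\ell$. Then $x_iy_j\ge b^{6R+1}=N^{-o(1)}$.

Join $i$ to $j$ by a fresh copy of $T_n$, and attach fresh infinite $\nu$-ary trees to all other unused ports. Let $W_{ijn}$ be the weight of the unique route in the resulting tree. We have

$$x_iX_ny_j\le W_{ijn}\le Cx_iX_ny_j.\tag{13}$$

Indeed, each loop omitted on the left meets the route inside a ball and also leaves that ball. If it meets the route at depth $d$, its length exceeds $3R-d$. By (2), the omitted mass is at most $2/\delta^2$.

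Define $\mathcal F$-measurable measures on $(0,\infty)$ by

$$\lambda_{ij}(f)=\frac1{DN}\sum_{n\ge4R}\nu^n\,\mathbb E\big[f(N^{1/s}\widetilde W_{ijn})\,\big|\,\mathcal F\big],\qquad\lambda=\sum_{i,j}\lambda_{ij}.$$

Fix $u>0$ and let $N$ be large. Routes longer than $n_*$ give no mass to $[u,\infty)$, and the missing terms $n<4R$ have total mass $N^{-1+o(1)}$. Hence (4), (7) and (13) give

$$c\,u^{-s}x_i^sy_j^s\le\lambda_{ij}([u,\infty))\le C\,u^{-s}x_i^sy_j^s,\tag{14}$$

with constants independent of $u$.

*Step 2: Boundary sums.* Put $Z=\sum_ix_i^s$ and $Z'=\sum_jy_j^s$. The loop estimate used for (13) shows that $x_i$ is within constant factors of a copy of $X_{3R}$. Thus $\mathbb EZ\asymp1$.

Suppose that the last common ancestor of the ports $i,i'$ has depth $d$, where $i=i'$ is allowed. Remove the loops through $k$ and through this ancestor. As in Lemma 3, we get $x_ix_{i'}\le CX^2X'X''$, for independent transmissions of lengths $(d-1)^+$, $3R-d$ and $3R-d$. There are at most $C\nu^{d+2(3R-d)}$ such pairs. Since $M_n(2s)\le\rho^{sn}M_n(s)$, it follows that

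$$\mathbb E\sum_{i,i'\text{ splitting at depth }d}x_i^sx_{i'}^s\le C\rho^{sd}.\tag{15}$$

In particular $\mathbb EZ^2\le C$, and the Paley–Zygmund inequality gives $\mathbb P(Z\ge c)\ge c$.

For fixed $d$, the same estimates apply to the sums $Z_v$ defined inside the subtrees rooted at the vertices $v$ of depth $d$. These sums are independent, and $Z\ge b^{sd}\max_vZ_v$. Thus $\mathbb P(Z<cb^{sd})\le(1-c)^{\nu^d}$ for large $N$.

The same argument, with the spines directed toward $\ell$, applies to the $y_j$. We conclude that

$$Z\asymp_{\mathbb P}1,\qquad Z'\asymp_{\mathbb P}1.\tag{16}$$

*Step 3: Conditional Poisson approximation.* Let $f:(0,\infty)\to[0,1]$ be measurable and vanish near zero, and put $f_\gamma=f(N^{1/s}\widetilde W(\gamma))$.

A separated tuple consists of disjoint bridges outside the balls, from ports $i_t$ to ports $j_t$, with $n_t\ge4R$ interior vertices. The ports $i_t$ have distinct ancestors at depth $R$, and so do the $j_t$. Conversely, every such system of bridges gives a separated tuple if its exploration has no collision.

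By (10), the conditional expected number of these systems, for given ports and lengths, is

$$(1+o(1))\prod_{t=1}^m\frac{\nu^{n_t}}{DN}.$$

Given the balls and the bridges, the probability of a collision is $o(1)$. Both estimates are uniform.

The weight $\widetilde W(\gamma_t)$ depends only on marks within distance $R/2$ of $\gamma_t$. In a separated tuple, these neighborhoods overlap only inside the balls. Given $\mathcal F$ and $\mathcal G$, the weights are therefore independent, with the conditional laws of $\widetilde W_{i_tj_tn_t}$. Lemma 4 now yields

$$\mathbb E\Big[\sum_{\gamma_1,\dots,\gamma_m\text{ distinct}}\ \prod_tf_{\gamma_t}\,\Big|\,\mathcal F\Big]=(1+o(1))\sum\nolimits^{*}\prod_t\lambda_{i_tj_t}(f)+o_{\mathbb P}(1),$$

where the starred sum runs over ports with distinct ancestors at depth $R$.

Let $\Delta$ be the sum of $x_i^sx_{i'}^s$ over pairs with the same ancestor at depth $R$, and define $\Delta'$ likewise from the $y_j$. By (14), removing the star changes the sum by at most $C\lambda(f)^{m-2}(\Delta Z'^2+Z^2\Delta')$ when $m\ge2$. This is $o_{\mathbb P}(1)$ by (15) and (16). Each conditional factorial moment thus equals $\lambda(f)^m+o_{\mathbb P}(1)$.

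The product $\prod_\gamma(1-f_\gamma)$ lies between consecutive partial sums of its inclusion–exclusion expansion, and $\lambda(f)$ is bounded in probability. Therefore

$$\mathbb E\Big[\prod_\gamma(1-f_\gamma)\,\Big|\,\mathcal F\Big]=e^{-\lambda(f)}+o_{\mathbb P}(1).\tag{17}$$

*Step 4: Conclusion.* Take $f=\mathbf 1_{[u,\infty)}$. By (14), (17) and $\widetilde W\le W$,

$$\mathbb P\big(\max_\gamma u_\gamma<u\big)\le\mathbb E\,e^{-cu^{-s}ZZ'}+o(1).$$

By (16), the limit superior of the right side tends to zero as $u\to0$. This proves both lower bounds in the theorem. All retained routes are tame whp, so (12) proves both upper bounds.

Finally, (12) shows that for small $u$ the routes with $u_\gamma<u$ have an arbitrarily small total share, with probability arbitrarily close to one. It also shows that the number of other routes is bounded in probability. ∎

## Appendix E: Proof of Theorem 2

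We show that $u^s\lambda(du)$ is asymptotically invariant under dilations. Let $g$ be continuous with compact support in $(0,\infty)$. Put $g_h(u)=g(e^hu)$ and

$$I_{ij}(g)\triangleq\int u^sg(u)\,\lambda_{ij}(du)=\frac1D\sum_{n\ge4R}\nu^n\,\mathbb E\big[\widetilde W_{ijn}^s\,g(N^{1/s}\widetilde W_{ijn})\,\big|\,\mathcal F\big].$$

Fix $m\ge3$ and $L=(m+1)R$. The terms with $n<L$ contribute at most $C\nu^L/N=o(x_i^sy_j^s)$.

For $n\ge L$, use a common initial tree $T_L$ in all the bridges. By (8), $\widetilde W_{ijn}=(1+o(1))V_n\Pi$, where $\Pi$ does not depend on $n$. By uniform continuity and (14), replacing $\widetilde W_{ijn}$ by $V_n\Pi$ changes $I_{ij}(g)$ by $o(x_i^sy_j^s)$.

Let $\mathcal H$ be generated by $\mathcal F$ and the unselected marks of $T_L$. For $y>0$, define

$$\Psi(y)=\frac1D\sum_{n\ge L}\nu^n\,\mathbb E\big[V_n^s\,g(yN^{1/s}V_n)\,\big|\,\mathcal H\big].$$

Given $\mathcal H$, the variables $V_n$ are independent of the selected marks. Hence, uniformly in $i$ and $j$,

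$$I_{ij}(g_h)-I_{ij}(g)=\mathbb E\big[\Pi^s\big(\Psi(e^h\Pi)-\Psi(\Pi)\big)\,\big|\,\mathcal F\big]+o(x_i^sy_j^s).\tag{18}$$

By (13) and (6), $V_n\Pi\le Cx_iy_jX_LX'_{n-L}$, where $X'_{n-L}$ is independent of $\mathcal F$ and $T_L$. On the support of $g$, we have $V_n\asymp(yN^{1/s})^{-1}$. Fix any values of the selected marks, and apply (4) to the variables $X'_{n-L}$. This gives

$$|\Psi(y)|\le\frac{C\nu^L}{y^sN}\,U\Big(\frac{c\,\Pi}{yN^{1/s}x_iy_jX_L}\Big)\le C\nu^L\Big(\frac{x_iy_jX_L}{\Pi}\Big)^s.$$

Consequently,

$$\mathbb E\big[\Pi^s\|\Psi\|_\infty\,\big|\,\mathcal F\big]\le Cx_i^sy_j^sM_L(s)\le Cx_i^sy_j^s,$$

where $C$ does not depend on $m$ once $N$ is large.

Given $\mathcal H$, weighting by $\Pi^s$ produces the product law of Lemma 2(a). The absolute value of (18) is therefore at most $(C\epsilon_m+o(1))x_i^sy_j^s$. Sum over $i$ and $j$, use (16), and let $N$ and then $m$ tend to infinity. We obtain

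$$\int u^s\big(g(e^hu)-g(u)\big)\,\lambda(du)\longrightarrow0\quad\text{in probability}.\tag{19}$$

By (14) and (16), the random measures $\lambda$ are tight in the vague topology on $(0,\infty)$. Take a subsequential limit in distribution, and apply (19) to countable dense families of $g$ and $h$. The limit must equal $\xi u^{-s-1}du$ for a finite random variable $\xi$. For a large fixed $u_0$, (14) gives $\lambda([1,u_0])\ge cZZ'$. Hence $\xi>0$ almost surely.

By (17) and (7), the points $u_\gamma$ converge along this subsequence to a process that is Poisson given $\xi$, with this intensity. Its ranked points are $(\xi/s)^{1/s}\Gamma_j^{-1/s}$. The bounds (12) control the points near infinity and the sum of the points near zero, so the ranked sequences converge in $\ell^1$. Normalization cancels $\xi$, and the limit is the same for every subsequence. ∎

## Appendix F: Proof of Theorem 3

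Set all loop masses to zero, so that $W=w$ and $X_n=Y_n$. Then (6) holds, and the proof of (4) applies with $s_0$ in place of $s$. Appendices C and D also apply, with $x_i$ and $y_j$ equal to plain path products. Hence $w(p^\star)\asymp_{\mathbb P}N^{-1/s_0}$. Together with Theorem 1, this proves (5).

For (a) and (b), let $\hat\gamma$ maximize the corresponding competing weight $\hat W$. Enlarge $n_*$ so that it serves both weights, and fix $\varepsilon\in(0,1)$. By the preceding paragraph or by Theorem 1, whp $\hat W(\hat\gamma)\ge N^{-1/\hat s-\varepsilon}$. Thus whp $\hat\gamma$ has at most $n_*$ edges and is tame. By (11), whp every route has at least $n_0=\frac12\log_\nu N$ interior vertices.

Apply Lemma 3 to both weights, using the same fresh marks. Consider the tame routes with at least $n_0$ interior vertices for which

$$W(\gamma)\ge N^{-1/s-\varepsilon}\quad\text{and}\quad\hat W(\gamma)\ge N^{-1/\hat s-\varepsilon}.$$

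These conditions imply $W^{s/2}\hat W^{\hat s/2}\ge N^{-1-\varepsilon}$. By (11), Markov's inequality and Lemma 2(b), the expected number of such routes is at most

$$CN^{\varepsilon}\sum_{n\ge n_0}H_n\le CN^\varepsilon e^{-cn_0}.$$

This tends to zero for small $\varepsilon$. Hence whp $W(\hat\gamma)<N^{-1/s-\varepsilon}$, and Theorem 1 gives $\pi(\hat\gamma)\le N^{-\varepsilon/2}$ whp. ∎

## Appendix G: Proof of Theorem 4

For $t<0$, put $G^{(t)}=\sum_re^{tr}[A^r]_{\ell k}$, and let $\Phi(t)$ be the value of $-1/s$ at $\rho=e^t$. By Theorem 1, $\log G^{(t)}/\log N\to\Phi(t)$ in probability. Since $\log G^{(t)}$ is convex in $t$, so is $\Phi$. In particular, $\Phi$ is differentiable outside a countable set.

At $t=\log\rho$ and for $0<h<-t$,

$$\frac{\eta_d}{\eta_\infty}\le e^{hd}\,\frac{G^{(t-h)}}{G^{(t)}},\qquad1-\frac{\eta_d}{\eta_\infty}\le e^{-hd}\,\frac{G^{(t+h)}}{G^{(t)}}.$$

Taking $h$ small gives the two stated limits.

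The derivative $\partial_t\log G^{(t)}$ is the mean length of a walk from $k$ to $\ell$ drawn in proportion to its weight. Condition on its moves between distinct agents, of which there are at least $\operatorname{dist}(k,\ell)$. Each move from an agent $v$, together with the self-loop steps before it, has mean length $1/(1-e^ta_{vv})$. Therefore

$$\partial_t\log G^{(t)}\ge\frac{\operatorname{dist}(k,\ell)}{1-e^ta_0}.$$

By (11), whp $\operatorname{dist}(k,\ell)\ge(1-o(1))\log_\nu N$. Integrate over $[t-h,t]$, divide by $h\log N$, and let $N\to\infty$ and then $h\to0$. This gives the bound on $d_-$. ∎

## References

[1] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games and Economic Behavior*, vol. 76, pp. 210–225, 2012.

[2] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Information Theory*, vol. 64, pp. 6161–6179, 2018.

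[3] V. Bordignon, V. Matta, and A. H. Sayed, "Adaptive social learning," *IEEE Trans. Information Theory*, vol. 67, pp. 6053–6081, 2021.

[4] V. Shumovskaia, K. Ntemos, S. Vlaski, and A. H. Sayed, "Explainability and graph learning from social interactions," arXiv:2203.07494, 2022.

[5] V. Shumovskaia, M. Kayaalp, M. Cemri, and A. H. Sayed, "Discovering influencers in opinion formation over social graphs," arXiv:2211.13292, 2022.

[6] M. Kayaalp and A. H. Sayed, "Causal influences over social learning networks," arXiv:2307.09575, 2023.

[7] W. Chen, C. Wang, and Y. Wang, "Scalable influence maximization for prevalent viral marketing in large-scale social networks," in *Proc. ACM SIGKDD*, 2010.

[8] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[9] B. Jones and M. West, "Covariance decomposition in undirected Gaussian graphical models," *Biometrika*, vol. 92, 2005.

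[10] S. Bhamidi, R. van der Hofstad, and G. Hooghiemstra, "Universality for first passage percolation on sparse random graphs," *Annals of Probability*, vol. 45, 2017; arXiv:1210.6839.

[11] B. Derrida and H. Spohn, "Polymers on disordered trees, spin glasses, and traveling waves," *J. Statistical Physics*, vol. 51, 1988.

[12] J. Barral, R. Rhodes, and V. Vargas, "Limiting laws of supercritical branching random walks," *Comptes Rendus Mathématique*, vol. 350, 2012.

[13] G. Biroli and M. Tarzia, "Anomalous dynamics in the ergodic side of the many-body localization transition and the glassy phase of directed polymers in random media," arXiv:2003.09629, 2020.

[14] M. Aizenman and S. Warzel, "Resonant delocalization for random Schrödinger operators on tree graphs," *J. European Mathematical Society*, vol. 15, 2013.

[15] B. Bollobás and W. Fernandez de la Vega, "The diameter of random regular graphs," *Combinatorica*, vol. 2, 1982.

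[16] J. Pitman and M. Yor, "The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator," *Annals of Probability*, vol. 25, 1997.

[17] T. Lindvall, *Lectures on the Coupling Method*. Wiley, 1992.

[18] B. D. McKay, "Asymptotics for symmetric 0-1 matrices with prescribed row sums," *Ars Combinatoria*, vol. 19A, 1985.
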